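# The Sample Complexity of Simulating Statistical Queries in a Hybrid Noise Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to answer $N$ adaptively chosen statistical queries of tolerance $\tau$ when the data suffer both *classification noise* of rate $\eta$ and *malicious errors* of rate $\beta$. Decatur showed that $\tilde O(N/(\tau\rho)^2)$ examples suffice, where $\rho\approx 1-2\eta$. Without malicious errors, later work on reusing samples reduces the dependence on $N$ to $\sqrt N$. We show that malicious errors restore the linear dependence, even though the adversary sees only past examples. We also determine the entire tradeoff. For known noise rates, constant confidence and $\beta\le c\tau\rho/\log(1/\tau)$, the number of examples needed in the worst case over domains and querying algorithms is

$$\tilde\Theta\left(\frac{1}{\tau^2\rho^2}+\frac{\sqrt N}{\tau}+\frac{N\beta^2}{\tau^3}\right).$$

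The formula extends to all $\beta\le c\tau\rho$ when $N\ge\tau^{-6}\rho^{-4}$. The lower bound is unconditional, and the matching simulation is efficient.

## 1 Introduction

A learning algorithm that looks at its data only through approximate averages can be protected against many kinds of noise. This is the appeal of the statistical query (SQ) model of Kearns [11]. The protection comes from a *simulation*, which answers the algorithm's queries using noisy examples. A simulation should tolerate as much noise as possible, and it should use few examples.

Decatur [6] combined classification noise [1] with malicious errors [18, 12] in the *classification and malicious* error (CAM) model. He gave a simulation that tolerates $\beta=\Theta(\tau(1/2-\eta))$ and showed this rate to be nearly optimal. He did not address the optimality of the sample size. When nothing is assumed about the space of queries, his simulation spends a fresh sample on each query, for a total of $\tilde O(N/(\tau(1/2-\eta))^2)$ examples.

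There is now good reason to expect a large improvement. Dwork *et al.* [7] and Bassily *et al.* [2] showed that independent examples can be reused, so that $\tilde O(\sqrt N/\tau^2)$ of them answer $N$ adaptive queries. Gribelyuk *et al.* [9] recently went further by learning to reweight the sample. The order $\sqrt N$ is necessary, by the work of Hardt and Ullman [10] and Steinke and Ullman [16]. The bound of [2] also gives order $\sqrt N$ under classification noise and under contamination by a fixed distribution, since the noisy examples are then still independent.

A malicious adversary, however, may look at the examples already drawn. Adversaries who see the *whole* sample are known to make some tasks harder [5, 13], although the cost is at most polynomial in the sample size and the example length [4]. Those results do not determine the cost of answering queries, and their lower bounds use a stronger adversary than that of the CAM model.

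We first give a simulation whose sample size is the sum of three terms. Classification noise contributes $1/(\tau\rho)^2$, which is paid only once. Adaptivity contributes $\sqrt N/\tau$. Malicious errors contribute $N\beta^2/\tau^3$. Even near the largest tolerable error rate, the coefficient of $N$ is smaller than Decatur's by a factor of about $\tau\rho^4$.

We next show that all three terms are necessary. The main result is the necessity of the third. The adversary writes descriptions of earlier examples into its own examples, and the querying algorithm reads these descriptions through the answers of any accurate simulation. It thus identifies the sample one example at a time. For fixed positive $\tau,\rho,\beta$ in our range, the linear bound of [6] therefore cannot be improved by more than logarithmic factors.

Several of our tools are borrowed. Reference weights obtained from clipped likelihood ratios, and a hierarchy of blocks with ever rarer corrections, appear in [9]. We claim no novelty for the case $\beta=\eta=0$. The analysis in [9] uses differential privacy, which does not apply directly when one example can influence all later corruptions. We use mutual information instead, as in [15, 3], with an accounting similar to correlation rounding [14]. The lower bound uses the one-time pads of [10] and a variant of fingerprinting [17, 8, 16]. The new steps are to turn fingerprinting into a channel from the adversary to the querying algorithm, and to exploit the *order* of the examples in both bounds.

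## 2 Learning Models

Let $D$ be a distribution on a finite domain and let $f$ be a target function with values in $\{\pm1\}$. A statistical query is a $\{0,1\}$-valued function $\chi$ of a labelled example. We write $\chi_f(x)=\chi(x,f(x))$ and $P_\chi=\mathbf E_D[\chi_f]$.

The CAM oracle [6] returns $\langle x,f(x)\rangle$ with probability $1-\eta-\beta$ and $\langle x,-f(x)\rangle$ with probability $\eta$, where $x\sim D$. With probability $\beta$ an adversary chooses the labelled example, and we call that position *marked*. The adversary knows $f$, $D$, the querying algorithm and all earlier examples. It does not know later examples. Given the marks, the unmarked examples are independent, with $x\sim D$ and

$$\mathbf E[y\mid x]=\rho f(x),\qquad \rho=\frac{1-\beta-2\eta}{1-\beta}.$$

We assume $\rho>0$. If $\beta\le\tau\rho$, then $\rho\le1-2\eta\le2\rho$.

A *simulator* is told $N,\tau,\eta,\beta$ and may draw $m$ examples from this oracle. It does not see the marks. An *analyst* asks $N$ queries, each depending on the earlier answers. The simulator succeeds if every answer is within $\tau$ of the corresponding $P_\chi$. Let $m^*$ be the least $m$ such that, on every finite domain, some simulator succeeds with probability at least $3/4$ for every $f$, $D$, analyst and adversary. By averaging, the same guarantee holds if these four are chosen using shared random coins.

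As in [10, 16], a hard analyst may be tailored to $D$. Thus $m^*$ measures the cost of a general-purpose simulation. A particular class or a restricted query space may need fewer examples.

Throughout, $0<\tau\le1/400$ and $\Lambda=\ln(N/(\tau\rho))$. Soft order notation hides powers of $\Lambda$. The letters $c$ and $C$ denote small and large absolute constants. Information is measured in nats.

## 3 Simulating Statistical Queries from Few Noisy Examples

We first describe the simulation. We then bound the information it releases, and use this bound to show that its weights can be learned.

**Theorem 1** *Let $h$ be an integer with $1\le h\le\lceil2\log_2(1/\tau)\rceil$, and let $0\le\beta\le c\tau\rho/h$. Then*

$$m^*=\tilde O\left(\frac1{\tau^2\rho^2}+\frac{\sqrt N}{\tau}+\frac{N\beta^2}{\tau^3}+\frac{2^{-h}}{\tau^4\rho^2}\right).$$

*The simulator uses a number of arithmetic operations and query evaluations polynomial in $N$, $1/\tau$ and $1/\rho$.*

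**Note:** For the largest $h$, the last term is absorbed by the first. For $h=1$, the tolerable error rate has the same order as in [6].

### 3.1 The Simulation

Set

$$\alpha=\frac{\tau}{2h},\qquad r=\lceil\log_2(10^6/\alpha)\rceil,\qquad \lambda=\frac{\alpha}{4(r+6)},\qquad \bar\Phi=C_0hr,\qquad K_j=\frac{2^{1-j}\bar\Phi}{\lambda\alpha},$$

where the absolute constant $C_0$ comes from Lemma 3. Note that $h,r=O(\Lambda)$, and that $K_j\ge1$ for $j\le h$. Also set

$$J=\lceil Cr\Lambda/\alpha^2\rceil,\qquad T=NhrJ=O(N\Lambda^4/\alpha^2),\qquad k=C\Lambda^4/\alpha^2,\qquad k_j=2^{-j}k.$$

The sample consists of $h+r$ blocks, each of size

$$n=\left\lceil C'\Lambda^4\left(\frac1{\alpha^2\rho^2}+\frac{\sqrt N}{\alpha}+\frac{N\beta^2}{\alpha^3}+\frac{2^{-h}}{\alpha^4\rho^2}\right)\right\rceil .$$

Put $b=2\beta+C\Lambda/n$. By a Chernoff bound, with probability at least $0.99$ no block has more than $bn$ marked positions. If $C'$ is chosen large enough after the other constants, and $c$ is small enough, then

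$$b\le2^{-r}\rho,\qquad Tb^2+\ln(N+1)\le2^{-r}n,\qquad T\bar\Phi\le n^2,\tag{1}$$

$$n\ge Ck/\rho^2,\qquad n\ge Ck_h/(\alpha\rho)^2.\tag{2}$$

There are $h$ *checking* blocks $H_1,\dots,H_h$ and $r$ *support* blocks $S_1,\dots,S_r$. They are drawn before the simulator tosses any coins, in the following order:

- first, the blocks $H_j$ with $k_j>2^{-r}n$;
- next, all the support blocks;
- last, the remaining blocks $H_j$.

The checking blocks are drawn in increasing order of $j$.

A *weight vector* on a block with examples $\langle x_i,y_i\rangle$ has a real entry $w(i,y)$ for each position $i$ and each $y\in\{\pm1\}$. We use the inner product $\langle w,w'\rangle=\frac1n\sum_{i,y}w(i,y)w'(i,y)$. A query is identified with the vector $\chi(x_i,y)$, so $\|\chi\|^2\le2$.

Block $H_j$ carries a vector $w_j$, initially $w_j(i,y)=(1+yy_i/\rho)/2$. This is the usual correction for classification noise. Block $S_s$ carries vectors $w_{1,s},\dots,w_{h,s}$, initially zero. For a query $\chi$ and $1\le j\le h$, define

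$$R_0=0,\qquad R_j=\langle w_j,\chi\rangle,\qquad G_j=\sum_{s=1}^r\langle w_{j,s},\chi\rangle,\qquad \Delta_j=R_j-R_{j-1}-G_j .$$

The simulator tries to keep every $\Delta_j$ small. It processes $\chi$ as follows.

1. For each $j$ and $s$, toss $J$ coins with heads probability $\frac12+\frac1{16}\langle w_{j,s},\chi\rangle$. Let $\hat G_j$ be the sum over $s$ of $16(\text{fraction of heads}-\frac12)$.
2. Let $o_j$ be $(R_j-R_{j-1}-\hat G_j)/\alpha$, rounded toward zero to an integer. Let $e_j\in\{-1,0,1\}$ be the sign of $o_j$.
3. Answer $\sum_{j=1}^h(\hat G_j+\alpha o_j)$.
4. For $j<h$, subtract $\lambda(e_j-2e_{j+1})\chi$ from $w_j$. The vector $w_h$ never changes. For all $j$ and $s$, add $\lambda2^{j-\max(j,s)}e_j\chi$ to $w_{j,s}$ and clip its entries to $[-2,2]$.
5. Abort if some $o_j$ has now been nonzero more than $K_j$ times, or if some $\|w_{j,s}\|^2>4\bar\Phi2^{-s}$.

Clipping keeps the heads probabilities in $[1/4,3/4]$. The differences $R_j-R_{j-1}$ telescope, so

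$$|\text{answer}-R_h|\le h\alpha=\tau/2.\tag{3}$$

It remains to show that $R_h$ stays accurate and that the simulator does not abort.

### 3.2 The Information Released about a Block

Fix the coins of the analyst and the adversary. Fix also the marks, with at most $bn$ in each block. Every marked example is now a function of the earlier unmarked ones.

Let the *transcript* $\Pi$ list the tosses, the integers $o_j$ and the abort decisions, padded with zeros after an abort. Each query is determined by the preceding part of $\Pi$. For a block $A$, let $U_A$ be its unmarked examples, and let $O_A$ be the unmarked examples of all other blocks. Write $I_A=I(U_A;\Pi\mid O_A)$.

**Lemma 2** *For all $j$ and $s$, we have $I_{H_j}\le8k_j$ and $I_{S_s}\le16\cdot2^{-s}n$.*

**Proof:** We expand $I_A$ by the chain rule over the entries of $\Pi$.

The abort decisions contribute at most $\ln(N+1)$. For fixed $j$, the sequence of values of $o_j$ has at most $K_j+1=O(2^{-j}\Lambda^3/\alpha^2)$ nonzero entries, each of size $e^{O(\Lambda)}$. Its entropy, and hence its contribution, is at most $k_j$. If $H_j$ was drawn before $A$, the contribution is zero. Indeed, $o_j$ depends only on $H_{j-1}$, $H_j$ and the preceding transcript, and these blocks are then determined by $O_A$.

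Now consider a toss $Z\in\{0,1\}$ made for block $S_s$. Condition on $O_A$ and the preceding transcript. The toss has mean $\frac12+\frac q{16}$ given the sample, where $q=\frac1n\sum_i\psi(x_i)$. The function $\psi$ is determined by the preceding transcript, and $|\psi|\le4$. Since there has been no abort,

$$\sum_i\psi(x_i)^2\le2n\|w_{j,s}\|^2\le8n\bar\Phi2^{-s}.$$

Let $q'$ be the part of $q$ due to unmarked positions, so that $|q-q'|\le4b$. Bounding relative entropy by chi-squared divergence gives

$$I(U_A;Z)\le\frac{\mathrm{Var}(q/16)}{3/16}=\frac{\mathrm{Var}(q)}{48}.$$

If $S_s$ was drawn before $A$, this is zero. If it was drawn after $A$, then $q'$ is fixed and the bound is at most $b^2$.

Suppose that $A=S_s$. For unmarked $i$, put $\iota_i=I(x_i;Z)$. Pinsker's inequality gives $\mathrm{Var}(\mathbf E[Z\mid x_i])\le\iota_i/2$. Therefore

$$\mathrm{Cov}(q,\psi(x_i))=16\,\mathrm{Cov}(Z,\psi(x_i))\le16\sqrt{\iota_i\,\mathbf E[\psi(x_i)^2]/2}.$$

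Since $\mathrm{Var}(q)\le2\,\mathrm{Cov}(q,q')+\mathrm{Var}(q-q')$, we obtain

$$I(U_A;Z)\le\frac1n\sum_i\sqrt{\iota_i\,\mathbf E[\psi(x_i)^2]}+b^2\le\frac12\sum_i\iota_i+\frac{4\bar\Phi2^{-s}}n+b^2.$$

Average over the conditioning and sum over the tosses. The terms $\iota_i$ add up to at most $\sum_iI(x_i;\Pi\mid O_A)$. This is at most $I_A$, because the unmarked $x_i$ are independent given $O_A$. We may therefore move $I_A/2$ to the left side.

There are at most $T$ tosses, and the $k_j$ of the blocks drawn after $S_s$ sum to at most $2^{1-r}n$. By (1),

$$\tfrac12I_{S_s}\le\frac{4T\bar\Phi2^{-s}}n+Tb^2+\ln(N+1)+2^{1-r}n\le8\cdot2^{-s}n.$$

For $A=H_j$, the integers $o_{j'}$ with $j'\ge j$ contribute at most $2k_j$, and $\ln(N+1)\le k_j$. The tosses contribute only if $H_j$ precedes the support blocks. In that case they contribute at most $Tb^2\le2^{-r}n<k_j$. □

### 3.3 Existence of Good Weights

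We compare the simulator's weights with reference weights $w_j^*$ and $w_{j,s}^*$. These are used only in the analysis and may depend on the entire run. Define

$$\Phi=\sum_{j<h}2^j\|w_j-w_j^*\|^2+\sum_{j,s}2^{\max(j,s)}\|w_{j,s}-w_{j,s}^*\|^2,$$

and let $\Phi_0$ be its initial value. Let $\Delta_j^*$ be $\Delta_j$ computed with the reference weights, except that $w_h$ is left unchanged.

**Lemma 3** *With probability at least $0.95$, there are reference weights such that $\Phi_0\le\bar\Phi$, every $w^*_{j,s}$ has entries in $[-2,2]$, and every query processed satisfies*

$$|R_h-P_\chi|\le\alpha/10\qquad\text{and}\qquad|\Delta_j^*|\le3\alpha/10\quad(1\le j\le h).$$

**Proof:** We first describe a construction that applies to any block $A$. Let $\Omega$ consist of $\Pi$ and some part of $O_A$. For an unmarked position $i$, let $\mathcal F_i$ consist of $\Omega$ and the earlier unmarked examples of $A$. Let $\mu_i$ be the law of $x_i$ given $\mathcal F_i$, and let $\bar y_i=\mathbf E[y_i\mid\mathcal F_i,x_i]$. Define

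$$u_i=\min\left\{2,\frac{D(x_i)}{\mu_i(x_i)}\right\},\qquad d_A(x)=\frac1n\sum_i\left(1-\frac{2\mu_i(x)}{D(x)}\right)_+ .$$

Sums over $i$ here range over unmarked positions, and $x$ ranges over the support of $D$. The function $d_A$ records the part of $D$ that the weights $u_i$ fail to cover. Precisely, if $b_A$ is the marked fraction of $A$ and $g$ is a function determined by $\Omega$, then

$$\frac1n\sum_i\mathbf E[u_i\,g(x_i)\mid\mathcal F_i]=\mathbf E_D[(1-b_A-d_A)g].\tag{4}$$

By the chain rule, the expected relative entropies of the conditional laws of $(x_i,y_i)$ from their original law sum to $I(U_A;\Omega)\le I_A$. For $z\ge0$, both $(1-2z)_+$ and $z(\min\{2,1/z\}-1)^2$ are at most

$$12(1-\sqrt z)^2\le12(z\ln z-z+1).$$

Apply this with $z=\mu_i(x)/D(x)$, and apply Pinsker's inequality to the labels. We get

$$\mathbf E\,\mathbf E_D[d_A]\le\frac{12I_A}n,\qquad \sum_i\mathbf E(u_i-1)^2\le12I_A,\qquad\sum_i\mathbf E(\bar y_i-\rho f(x_i))^2\le2I_A.\tag{5}$$

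Below we use at most $N(h+hr)$ weighted averages, with terms bounded by $O(1/\rho)$. The queries are determined by $\Omega$, so Azuma's inequality applies to each average. By (2), with probability at least $0.99$ all of them are within $\alpha/(100r)$ of the averages of their conditional means. The accuracy statements below refer to this event. The bounds on expectations are unconditional.

*Checking blocks.* Take $\Omega=\Pi$. At marked positions, let $w_j^*$ equal the initial weights. At unmarked positions, put

$$w_j^*(i,y)=u_i\mathbf 1[y=f(x_i)]+\frac{y(y_i-\bar y_i)}{2\rho}.$$

The initial weight is the same expression with $1$ in place of $u_i$ and $\rho f(x_i)$ in place of $\bar y_i$. By (5) and Lemma 2, the expected squared distance between $w_j^*$ and the initial $w_j$ is $O(k_j/(n\rho^2))=O(2^{-j})$. Also $\mathbf E\,\mathbf E_D[d_{H_j}]=O(k_j/n)=O(2^{-j})$.

The second term of $w_j^*$ has mean zero given $\mathcal F_i$ and $x_i$. Marked positions contribute at most $b/\rho$ in absolute value to $\langle w_j^*,\chi\rangle$. Thus (4) and (1) give

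$$\bigl|\langle w_j^*,\chi\rangle-\mathbf E_D[(1-d_{H_j})\chi_f]\bigr|\le\frac{\alpha}{100r}+\frac{2b}\rho\le\frac\alpha{20}.\tag{6}$$

The last inequality in (2) and Markov's inequality show that, with probability at least $0.98$,

$$\sqrt2\,\|w_h^*-w_h\|+\mathbf E_D[d_{H_h}]\le\alpha/20.$$

Together with (6), this gives $|R_h-P_\chi|\le\alpha/10$.

Put $d_0=1$, $d_h=0$, and $d_j=d_{H_j}$ for $0<j<h$. For every $0\le j\le h$, the value of $R_j$ used in $\Delta^*$ is now within $\alpha/10$ of $\mathbf E_D[(1-d_j)\chi_f]$.

*Support blocks.* Each support block will cover what the previous one missed. For $S_s$, let $\Omega$ consist of $\Pi$ and the unmarked examples of $H_1,\dots,H_h,S_1,\dots,S_{s-1}$. Put $\delta_0=1$ and $\delta_s=b_{S_s}+d_{S_s}$. Then $0\le\delta_s\le1$, and by (1), (5) and Lemma 2,

$$\mathbf E\,\mathbf E_D[\delta_s]\le193\cdot2^{-s}.$$

Define $g_{j,1}=d_{j-1}-d_j$ and $g_{j,s+1}=\delta_sg_{j,s}$. The function $g_{j,s}$ is determined by the $\Omega$ of block $S_s$, and $|g_{j,s}|\le1$. Let $w^*_{j,s}$ vanish at marked positions, and elsewhere put

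$$w_{j,s}^*(i,y)=u_i\,g_{j,s}(x_i)\,\mathbf 1[y=f(x_i)]\in[-2,2].$$

By (4), $\langle w_{j,s}^*,\chi\rangle$ is within $\alpha/(100r)$ of $\mathbf E_D[(g_{j,s}-g_{j,s+1})\chi_f]$. The sum over $s$ telescopes, with a remainder of at most $\mathbf E_D[\delta_r]$. With probability at least $0.99$, this is at most $19300\cdot2^{-r}<\alpha/20$. The reference value of $G_j$ is then within $\alpha/10$ of $\mathbf E_D[(d_{j-1}-d_j)\chi_f]$. Hence $|\Delta_j^*|\le3\alpha/10$.

Finally, $|g_{j,s}|\le\min\{d_{j-1}+d_j,\ \delta_{s-1}\}$ and $u_i^2\le2u_i$. So (4) gives

$$\mathbf E\|w_{j,s}^*\|^2\le2\,\mathbf E\,\mathbf E_D|g_{j,s}|=O(2^{-\max(j,s)}).$$

It follows that $\mathbf E\,\Phi_0=O(hr)$, with a constant that does not depend on $C_0$. For $C_0$ large enough, $\Phi_0\le\bar\Phi$ with probability at least $0.99$. The failure probabilities sum to $0.05$. □

### 3.4 Correctness of the Simulation

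**Proof of Theorem 1:** By Hoeffding's inequality, with probability at least $0.99$ we have $|\hat G_j-G_j|\le\alpha/10$ throughout the run. Assume this and the conclusion of Lemma 3. Whenever $e_j\ne0$, we then have $e_j(\Delta_j-\Delta_j^*)\ge\alpha/2$.

Clipping cannot increase $\Phi$. Expanding the squares, Step 4 changes $\Phi$ by at most

$$-2\lambda\sum_j2^je_j(\Delta_j-\Delta_j^*)+2\lambda^2\left(\sum_{j<h}2^j(e_j-2e_{j+1})^2+r\sum_j2^je_j^2\right).$$

This is at most

$$\bigl(-\lambda\alpha+2\lambda^2(r+6)\bigr)\sum_j2^j|e_j|=-\frac{\lambda\alpha}2\sum_j2^j|e_j|.$$

The potential starts at no more than $\bar\Phi$ and is never negative, so $o_j$ is nonzero at most $K_j$ times. Moreover, at all times

$$\|w_{j,s}\|\le\|w_{j,s}-w_{j,s}^*\|+\|w_{j,s}^*\|\le2\sqrt{\bar\Phi2^{-s}}.$$

Thus the simulator never aborts. By (3) and Lemma 3, every answer is within $\tau/2+\alpha/10<\tau$ of $P_\chi$. Including the event on the marks, the failure probability is at most $0.07$. The sample size $(h+r)n$ is as stated. □

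## 4 Optimality of the Sample Size

We now show that no simulator can do substantially better, whatever its running time. Symbols introduced in Section 3 are reused with new meanings.

**Theorem 4** *For $0\le\beta\le\tau$,*

$$m^*=\Omega\left(\frac1{\tau^2\rho^2}+\frac{\sqrt N}{\tau\sqrt\Lambda}+\frac{N\beta^2}{\tau^3\Lambda^4}\right).$$

Taking the largest and the smallest $h$ in Theorem 1 gives the following.

**Corollary 5** *Suppose that $\beta\le c\tau\rho/\log(1/\tau)$, or that $\beta\le c\tau\rho$ and $N\ge\tau^{-6}\rho^{-4}$. Then*

$$m^*=\tilde\Theta\left(\frac1{\tau^2\rho^2}+\frac{\sqrt N}\tau+\frac{N\beta^2}{\tau^3}\right).$$

**Note:** The third term overtakes the second at $N=(\tau/\beta)^4$. Within the range of the corollary, malicious errors cost at most logarithmic factors below this number of queries.

### 4.1 Blind Simulators and a Tracing Game

Our adversaries ignore the simulator's state, so we may assume that all $m$ examples are drawn at the outset. For the second and third terms we take $f\equiv1$ and use queries that ignore labels. The adversary labels its examples with independent signs of mean $\rho$. The labels then carry no information, and we omit them.

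Call a simulator *blind* if it sees only which of its examples are equal and, for each query, the values $\chi(x_1),\dots,\chi(x_m)$. The following reduction is the device of [10].

**Lemma 6** *If $m\ge m^*$, then on every finite set $V$ some blind simulator succeeds on such instances with probability at least $3/4$.*

**Proof:** Choose a uniform permutation $\pi$ of $V$ and independent uniform pads $k_v\in\{0,1\}^N$. Represent $v$ by $(\pi(v),k_v)$ in the domain $V\times\{0,1\}^N$. Represent the $t$-th query by

$$\chi_t'(\pi(v),k)=\chi_t(v)\oplus k_v(t)\oplus k(t).$$

This preserves the value of the query on every represented point. The distinct sample points appear with random distinct first coordinates and uniform pads. For $v$ outside the sample, the table entry $\chi_t(v)\oplus k_v(t)$ is a fresh uniform bit. A blind simulator can therefore generate the entire view of a simulator for the larger domain, and return its answers. □

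We next define a game with $K$ players and an integer parameter $L\ge1$. Put $R=C_1KL$ and $T=100KR$, where $C_1$ is a large integer. Each player $i$ has two scores $s_i$ and $s_i'$, initially zero. A player *retires* once $s_i\ge R$. Let $A$ be the set of players who have not retired. The game stops when $|A|\le K/2$, or after $T$ rounds. Each round proceeds as follows.

1. Independently draw $p$ uniformly from $[-1,1]$, standard normal variables $g_1,\dots,g_K$, and a fair bit $e$.
2. A responder, who may know the past, is shown only the sums $p+g_i$ for $i\in A$. It must return a number $a\in[0,1]$ within $1/20$ of
$$F=\frac{|\{i\in A:p+g_i>0\}|}K.$$
3. For each $i\in A$, add $ag_i$ to $s_i$ if $e=0$, and to $s_i'$ if $e=1$.

**Lemma 7** *For every responder, with probability at least $1-(K+2)\exp(-L)$, at least $K/2$ players retire and every retired player has $s_i'>0$.*

**Proof:** Condition on the past and let $G(p)=\mathbf E[a\mid p]$. Differentiating the Gaussian density gives $G'(p)=\mathbf E[a\sum_{i\in A}g_i\mid p]$. A standard normal variable lies in $[-1,1]$ with probability more than $0.68$, and $|A|>K/2$. Therefore

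$$\mathbf E\Bigl[a\sum_{i\in A}g_i\Bigr]=\frac{G(1)-G(-1)}2\ge\frac{0.34-0.1}2=0.12.$$

So $\sum_is_i$ gains at least $0.06$ per round in conditional expectation. Its increment is at most $|\sum_{i\in A}g_i|$ in absolute value. The centered increments are thus conditionally subgaussian with variance parameter $O(K)$. Except with probability $\exp(-\Omega(T/K))\le\exp(-L)$, a game lasting $T$ rounds ends with $\sum_is_i\ge0.03T=3KR$.

Except with probability $KT\exp(-R^2/2)\le\exp(-L)$, no $g_i$ ever exceeds $R$, and then $\sum_is_i\le2KR$. Outside these two events the game stops early, so at least $K/2$ players retire.

The increments of $s_i-s_i'$ are $(1-2e)ag_i$, where $e$ is independent of $ag_i$. Their conditional moment generating function is

$$\mathbf E\cosh(tag_i)\le\mathbf E\cosh(tg_i)=\exp(t^2/2).$$

Hence the game ends with $s_i-s_i'\ge R$ with probability at most $\exp(-R^2/(2T))\le\exp(-L)$. A union bound over the players finishes the proof. □

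### 4.2 The Cost of Label Noise and of Adaptivity

These two bounds follow standard arguments, the second being that of [16]. We include them for completeness. From now on let $m=m^*$. In this subsection the adversary simply imitates an unmarked example.

Let $D$ be uniform on $\lceil Cm^2/\tau^2\rceil$ points. Choose $\mu\in\{0,12\tau\}$ by a fair coin, and choose the values of $f$ independently with mean $\mu$. With probability at least $0.99$, the average of $f$ is within $\tau$ of $\mu$. An accurate answer to the query $\mathbf 1[y=1]$ then identifies $\mu$. Repeated points have probability at most $0.01$, and without them the sample reveals only $m$ independent signs of mean $\mu\rho$. The relative entropy between the two cases is at most $m(12\tau\rho)^2$. Pinsker's inequality gives

$$m=\Omega(1/(\tau\rho)^2).\tag{7}$$

Next let $K=\lceil2\cdot10^4\tau m\rceil+1$ and $L=\lceil\ln(200(K+1))\rceil$. Spread mass $100\tau$ evenly over $K$ points, and put the rest on a point $\perp$. The analyst plays the game using the queries $\chi(i)=\mathbf 1[i\in A,\ p+g_i>0]$, with $\chi(\perp)=0$. It obtains $a$ by dividing the blind simulator's answer by $100\tau$ and clipping to $[0,1]$.

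While the answers are accurate, this run agrees with one in which $a$ is forced to the nearest legal response. By Lemma 7, outside an event of probability $(K+2)\exp(-L)$, success implies that at least $K/2$ points retire.

On the other hand, with probability at least $0.99$ fewer than $K/2$ of the points occur in the sample. For an unsampled point $i$, the number $a$ is independent of the current $g_i$. Its score is a martingale with subgaussian increments, and it retires with probability at most $\exp(-R^2/(2T))\le\exp(-L)$. So the simulator succeeds against this analyst with probability at most $0.02$. We conclude that

$$N<T=O\bigl((\tau m+1)^2\log(\tau m+2)\bigr).\tag{8}$$

### 4.3 The Cost of Malicious Errors

We will show that, for $\beta>0$,

$$N=O\bigl((\tau m+1)(\tau/\beta)^2\log^4(m/\beta)\bigr).\tag{9}$$

There are two difficulties. The simulator could ignore the malicious examples if it recognized them, so they must look like the others. In addition, only *later* malicious examples can describe a given example, and the simulator might notice that early and late examples behave differently. The analyst prevents this by reading the sample in order and making its queries vanish on everything already read.

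**The distribution.** Set

$$\kappa=\lceil100\tau/\beta\rceil,\qquad\omega=\beta\kappa,\qquad L=\lceil C\ln(m/\beta)\rceil,\qquad K=\kappa L,\qquad U=100m^2.$$

Then $\kappa\ge100$ and $100\tau\le\omega\le101\tau$. A *name* is a pair $(i,u)\in[K]\times[U]$, and $i$ is its *group*. Encode names by strings of $\ell=\lceil\log_2(KU)\rceil$ signs. Put $Q=\lceil100\omega m\rceil\le27m$ and $B=Q\ell$.

The domain consists of $\perp$ and all triples $(i,u,v)$, where $(i,u)$ is a name and $v\in\{\pm1\}^B$ is a *tag*. Choose a uniformly random set $M$ of $L$ groups, known to the analyst and the adversary. The distribution $D$ gives mass $\beta/((1-\beta)LU)$ to each point $(i,u,\mathbf 1)$ with $i\notin M$. These masses sum to $(\omega-\beta)/(1-\beta)<1$. The remaining mass is on $\perp$.

**The adversary.** At a marked position, the adversary chooses a uniform name in $M\times[U]$. Every name therefore occurs at each position with probability exactly $\beta/(LU)$, whether or not its group is in $M$. The sequence of names and $\perp$'s in the sample is independent of $M$.

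Let $\nu_1,\nu_2,\dots$ be the names in the sample in order of appearance, continued by a fixed name $\nu_0$ once the sample ends. If the adversary supplies the $t$-th named example, it writes the codes of $\nu_1,\dots,\nu_t$ in the tag. It truncates the tag, or pads it with codes of $\nu_0$, to length $B$. This uses only past examples and its own current choice.

Let $\sigma\in\{\pm1\}^B$ be the concatenation of the codes of $\nu_1,\dots,\nu_Q$.

**The analyst.** The analyst works in $Q$ stages. In stage $t$ it has estimates of $\nu_1,\dots,\nu_{t-1}$, and we call these names *erased*. It plays one game for each of the $\ell$ tag coordinates $j$ belonging to the $t$-th code. The players are the groups.

In a round it draws $p$, $e$ and standard normal variables $\tilde g_i$. It asks the query

$$\chi(i,u,v)=\mathbf 1\bigl[\,i\in A,\ \ (i,u)\text{ is not erased},\ \ p+v_j^{\,e}\tilde g_i>0\,\bigr],\qquad\chi(\perp)=0.$$

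It obtains $a$ by dividing the answer by $\omega$ and clipping to $[0,1]$. For $i\in A$, it adds $a\tilde g_i$ to $s_i$ if $e=0$, and to a second score $\tilde s_i$ if $e=1$.

When the game ends, it estimates $\sigma_j$ by the sign of $\tilde s_i$ for the first retired group $i\in M$. It decodes the $\ell$ signs of the stage to estimate $\nu_t$. If either step is undefined, it makes an arbitrary choice.

After the last stage it erases all $Q$ estimated names and tosses a fair coin. According to the outcome, it asks either the zero query or the indicator of the named points that are not erased. In all it asks at most $BT+1$ queries, which is of the order of the right side of (9).

**The queries implement the game.** In the game for coordinate $j$, define $g_i=\sigma_j^{\,e}\tilde g_i$ for $i\in M$, and $g_i=\tilde g_i$ otherwise. Given the sample and $M$, the triples $(p,g,e)$ are independent and have the law prescribed by the game. They are therefore independent of the sample and $M$.

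Suppose that the analyst enters stage $t$ with correct estimates. A malicious example that is not erased is the $t$-th named example or a later one, so its tag has $v_j=\sigma_j$. An unmarked named example has $v_j=1$ and $i\notin M$. Thus, on *every* named sample point that is not erased, the query equals

$$\mathbf 1[i\in A,\ p+g_i>0].\tag{10}$$

The same formula holds on the named points in the support of $D$ that are not erased. Accounting for the groups in $M$ and the erased names gives

$$F-\frac1\kappa-\frac Q{KU}\le\frac{P_\chi}\omega\le\frac F{1-\beta}.$$

So $|P_\chi/\omega-F|\le0.02$. Since $\tau/\omega\le0.01$, an accurate answer yields a legal response $a$. The analyst's scores $s_i$ are those of the game played with $g$. For $i\in M$, its second score is

$$\tilde s_i=\sigma_js_i'.\tag{11}$$

**An ideal run.** Using the same names, the same triples $(p,g,e)$ and the same simulator coins, define a second run as follows.

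- The blind simulator is told that all its named examples are distinct.
- In stage $t$ it is shown the value zero on $\perp$ and on the true names $\nu_1,\dots,\nu_{t-1}$. It is shown (10) on its other examples.
- Its answer is divided by $\omega$ and moved to the nearest legal response. The scores are updated as in the game.

This run never refers to $M$, and so it is independent of $M$. Lemma 7 applies to each of its $B$ games. By independence, $M$ misses a retired set of size at least $K/2$ with probability at most $2^{-L}$. For a large enough constant in the definition of $L$,

$$B(K+3)2^{-L}\le0.01.$$

Hence, with probability at least $0.99$, every game retires a group in $M$ and gives all its retired groups a positive score $s_i'$. With probability at least $0.98$, the sample has at most $Q$ named examples and their names are distinct. Let $\mathcal G$ be the intersection of these events, so that $\Pr[\mathcal G]\ge0.97$.

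**The last query.** Suppose that $\mathcal G$ holds and that all real answers before the last are accurate. By induction on the rounds, the real and ideal runs coincide. Indeed, (10) gives the simulator the same view in both runs, accuracy makes the two responses equal, and (11) shows that each completed game recovers $\sigma_j$.

The analyst therefore finishes with every name in the sample erased. Both candidates for the last query vanish on the whole sample, so the blind simulator's answer is independent of the final coin. One candidate has true value $0$. The other has true value at least $\omega(1-1/\kappa-Q/(KU))>2\tau$. No answer is accurate for both.

The simulator thus succeeds with probability at most $0.03+1/2<3/4$. By Lemma 6 we must have $N\le BT$, which is (9).

**Proof of Theorem 4:** The first term is (7), which also gives $\tau m+1=O(\tau m)$. If $m\ge N/\tau$, the other two bounds are immediate. Otherwise $\log m=O(\Lambda)$, and (8) gives the second term. If $\beta\le\tau N^{-1/4}$, the third term is at most the second. If $\beta>\tau N^{-1/4}$, then $\log(m/\beta)=O(\Lambda)$, and (9) gives the third term. □

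**Note:** When the analyst of Section 4.3 asks at most $N$ queries, its examples have $O(N)$ bits, including the pads of Lemma 6. We have not determined the sample complexity for much shorter examples. Nor have we removed the factor $\log(1/\tau)$ from the range of $\beta$ in Corollary 5 when $N$ is small.
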